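\documentclass[10pt]{article}
\usepackage[a4paper,margin=32mm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{mathtools,amsthm,amssymb,enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\newcommand{\abs}[1]{\left\lvert#1\right\rvert}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\MG}{\mathrm{MG}}
\newcommand{\T}{\intercal}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{A Monotone Gradient Method with Alignment and Nearly Optimal Complexity for Nonsymmetric Positive Definite Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gradient methods with alignment have been observed to converge under nonsymmetric perturbations that make conjugate gradients stagnate.
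This paper constructs an alignment method that is provably both fast and tolerant of asymmetry.
The method is deterministic, uses only doubled and repeated minimal gradient steps, stores three vectors, estimates no spectral enclosure, and never increases the residual.
Let the matrix have positive definite symmetric part $H$ and skew-symmetric part $S$, let $\kappa\ge2$ bound the condition number of $H$, and let $\nu=\|SH^{-1/2}\|^2/\lambda_{\min}(H)$.
In exact arithmetic, the residual is reduced by a factor $\varepsilon\le1/4$ within $(\sqrt\kappa+\sqrt\nu)(1+\sqrt\nu)\log(1/\varepsilon)$ iterations, up to a polylogarithmic factor in $\kappa+\nu$.
The bound holds in every dimension and does not require normality.
Up to the same factor, it is worst-case optimal among all gradient methods and, for $\nu\le\kappa$, among all Krylov subspace methods, including full GMRES.
\end{abstract}

\section{Introduction}
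\label{sec:1}

We study the linear system
\begin{equation}
\label{eq:ls}
Ax=b,\qquad A=H+S\in\mathbb{R}^{N\times N},
\end{equation}
where $H$ is symmetric positive definite (SPD) and $S$ is skew-symmetric.
Let $\kappa\ge2$ be an upper bound for the condition number of $H$, and measure the asymmetry by $\nu=\|SH^{-1/2}\|^2/\lambda_{\min}(H)$.
All norms are Euclidean.
By a gradient method we mean an iteration
\begin{equation}
\label{eq:x}
x_{n+1}=x_n-\alpha_ng_n,\qquad g_n=Ax_n-b,
\end{equation}
with real steplengths, so that $g_{n+1}=(I-\alpha_nA)g_n$.
We keep this name although $g_n$ is a gradient only when $S=0$.
The minimal gradient (MG) steplength
\[
\alpha_n^\MG=\frac{g_n^\T Ag_n}{\norm{Ag_n}^2}
\]
gives a convergent method for every system~\eqref{eq:ls}~\cite{EES}.
Like steepest descent~\cite{Akaike}, it zigzags, and its worst-case iteration count is of order $\kappa\log(1/\varepsilon)$ already for $S=0$.

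The delayed steplength of Barzilai and Borwein~\cite{BB} is much faster in practice, although not in the worst case~\cite{YangYuan}.
Its behavior on nonsymmetric systems with two unknowns was studied in~\cite{DLL}.
Gradient methods with alignment~\cite{DeA13,DeA14} alternate between two phases.
The first reveals spectral information, and the second repeats a constant steplength computed from it.
Zou and Magoul\`es~\cite{ZM} showed that the first phase need not use the Cauchy step.
Their method MGC takes $d_1$ MG steps and then repeats an analogue of the Yuan steplength~\cite{Yuan} $d_2$ times.
They proved convergence for SPD matrices, without an explicit rate.
In their experiments the MG-based methods oscillate less than the Cauchy-based ones.
Moreover, after a small nonsymmetric perturbation of the matrix, their methods still converge while the conjugate gradient (CG) method stagnates.
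This raises the question of whether an alignment method can be as fast as a Krylov subspace method, free of oscillations and tolerant of asymmetry, all at once.

The known guarantees each give up something.
Full GMRES~\cite{GMRES} is monotone and optimal, but its storage grows with $n$, and exact optimality with short recurrences is impossible in general~\cite{FM}.
Restarting every $l$ steps brings the worst-case count back to order at least $(\kappa/l)\log(1/\varepsilon)$, even for SPD matrices; compare~\cite{Forsythe}.
For SPD matrices, gradient methods attain the order $\sqrt\kappa$ when their steps are built from Chebyshev nodes~\cite{Young,Gonzaga} or from the arcsine distribution~\cite{PZ,AP} on a given or estimated interval.
For nonsymmetric matrices, the Chebyshev iteration~\cite{Man77} is fast once a good enclosing ellipse is available.
Adaptive and hybrid methods~\cite{Man78,NRT} estimate such an ellipse, or a suitable polynomial, as they run.
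We know of no published accelerated bound for an alignment method on nonsymmetric systems.

We answer the question with a new method, called MG with nested alignment (MGN).
Put $K=(\sqrt\kappa+\sqrt\nu)^2$.
The method has one parameter $\ell$.
If $\ell\ge C_0\log K$, then in exact arithmetic it reaches $\norm{g_n}\le\varepsilon\norm{g_0}$ as soon as
\begin{equation}
\label{eq:main}
n\ge\sqrt K\left[\left(\frac12+\frac{C\log K}{\ell}+C\ell^6\sqrt\nu\right)\log\frac1\varepsilon+C\ell^{10}\right],
\end{equation}
where $C_0$ and $C$ are absolute constants.
The parameter can be removed at the cost of one more logarithm.
For $\nu\le\kappa$ and $\ell$ of order $\log K$, this matches the worst-case complexity of full GMRES up to logarithms.
For large $\ell/\log K$ and small $\ell^6\sqrt\nu$, the coefficient of $\log(1/\varepsilon)$ approaches the value $\sqrt\kappa/2$ of the CG bound.
No Chebyshev nodes or arcsine samples enter the method.

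Several ingredients have precedents in the symmetric case.
The aligning effect of doubled Cauchy steps is due to~\cite{RS}.
It was used in~\cite{DeA13}, where an adaptive switch between phases also appears, and a monotone safeguard for constant steps is given in~\cite{DeA14}.
Approximate eigenvectors produced by relaxed steps are exploited in~\cite{CKRS}, and stored steplengths are ordered or reused in~\cite{Fletcher,ZGY}.
Placing zeros where the residual polynomial is large is the idea behind Leja points~\cite{Reichel}.
The main new tools are a localization theorem for nonnormal matrices and a finite-time minimum principle for the residual polynomial.

Section~\ref{sec:2} studies the doubled MG step, and Section~\ref{sec:3} defines the method.
The bound~\eqref{eq:main} is proved in Section~\ref{sec:4}.
Section~\ref{sec:5} gives lower bounds and examples, and Section~\ref{sec:6} discusses the limits of the results.

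\section{Spectral analysis of the doubled minimal gradient step}
\label{sec:2}

Fix $\ell\ge2$ and put $\delta=\ell^{-6}$.
Our method is invariant under a positive scaling of the system, so we may suppose that $H\succeq I$.
The analysis also allows a small asymmetry of the same order as $H$.
Throughout Sections~\ref{sec:2}--\ref{sec:4} we assume
\begin{equation}
\label{eq:ass}
I\preceq H\preceq\kappa I,\qquad S^\T S\preceq\nu H+\varphi^2H^2,\qquad \kappa\ge2,\quad\nu\ge0,\quad 0\le\varphi\le\delta/16,
\end{equation}
and we write
\[
K=\left((1+\varphi)\sqrt\kappa+\sqrt\nu\right)^2.
\]
After scaling, every system~\eqref{eq:ls} satisfies~\eqref{eq:ass} with $\varphi=0$ and the value of $\nu$ from Section~\ref{sec:1}.
Let $W(A)=\{u^*Au: u\in\mathbb{C}^N,\ \norm u=1\}$ be the numerical range.

\begin{lemma}
\label{lem:basic}
We have $\norm u\le\norm{Au}\le K\norm u$ for all $u$, and $1/K\le\alpha_n^\MG\le1$ whenever $g_n\neq0$.
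Every $z\in W(A)$ satisfies
\[
\re z\ge1,\qquad \abs z\le K,\qquad \abs{\im z}\le\sqrt{\nu\re z}+\varphi\re z.
\]
\end{lemma}
\begin{proof}
For real $u$, assumption~\eqref{eq:ass} gives
\begin{equation}
\label{eq:S}
\norm{Su}\le\sqrt{\nu\,u^\T Hu}+\varphi\norm{Hu}.
\end{equation}
Since $\norm{Hu}^2\le\kappa\,u^\T Hu$, we get $\norm{Au}^2\le Ku^\T Au$.
Together with $\norm u^2\le u^\T Au\le\norm u\norm{Au}$, this proves all claims except the last inequality.

The matrix square root is monotone, so $(S^\T S)^{1/2}\preceq\sqrt\nu H^{1/2}+\varphi H$.
As $\mathrm iS$ is Hermitian, a complex unit vector $u$ satisfies
\[
\abs{u^*Su}\le u^*(S^\T S)^{1/2}u\le\sqrt{\nu\,u^*Hu}+\varphi\,u^*Hu.\qedhere
\]
\end{proof}

We call a number $a>0$ \emph{short} if $\sqrt{\nu a}\le\delta/8$.
When $\nu=0$, all positive numbers are short.
The first theorem shows that alignment can be detected from two consecutive MG steplengths.

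\begin{theorem}
\label{thm:align}
Let $g_t\ne0$, $a=\alpha_t^\MG$ and $g_{t+1}=(I-2aA)g_t$.
If $a$ is short and $\alpha_t^\MG<(1+\delta)\alpha_{t+1}^\MG$, then
\begin{equation}
\label{eq:aligned}
\norm{(I-aA)Ag_t}\le\sqrt\delta\,\norm{Ag_t}.
\end{equation}
\end{theorem}
\begin{proof}
Put $v=Ag_t$, $r=(I-aA)v$, and
\[
\rho=\frac{\norm r}{\norm v},\qquad c=\frac{v^\T r}{\norm v^2},\qquad\theta=\frac{v^\T Sg_t}{\norm v^2}.
\]
Then $\abs c\le\rho$, and
\[
g_t^\T Hg_t=a\norm v^2,\qquad v^\T Hg_t=(1-\theta)\norm v^2,\qquad a\,v^\T Hv=(1-c)\norm v^2.
\]
From $g_{t+1}=g_t-2av$ and $Ag_{t+1}=2r-v$ we obtain
\[
g_{t+1}^\T Hg_{t+1}=a(1-4c+4\theta)\norm v^2,\qquad\norm{Ag_{t+1}}^2=(1-4c+4\rho^2)\norm v^2.
\]
Both quantities are positive because $\norm{g_{t+1}}=\norm{g_t}$.
Therefore
\begin{equation}
\label{eq:ratio}
\frac{\alpha_t^\MG}{\alpha_{t+1}^\MG}=\frac{1-4c+4\rho^2}{1-4c+4\theta}.
\end{equation}
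By~\eqref{eq:S} and $Hg_t=v-Sg_t$, we have $(1-\varphi)\norm{Sg_t}\le(\sqrt{\nu a}+\varphi)\norm v$.
Hence $\abs\theta\le\delta/4$.
The hypothesis and~\eqref{eq:ratio} now give
\[
4\rho^2<\delta(1+4\rho)+(1+\delta)\delta.
\]
If $\rho>\sqrt\delta$, the right-hand side is at most $(2+4\sqrt\delta+\delta)\rho^2<3\rho^2$, since $\delta\le1/64$.
This is a contradiction.
\end{proof}

For symmetric $A$, inequality~\eqref{eq:aligned} implies that the residual polynomial cannot be very small everywhere near $1/a$, compared with the reduction of the residual.
For nonnormal $A$, an eigenvector expansion does not give this, since the eigenvectors may be arbitrarily ill-conditioned.
We use instead the following theorem of Crouzeix and Palencia~\cite{CP}.

\begin{lemma}
\label{lem:CP}
If $f$ is holomorphic in a neighborhood of $W(A)$, then $\norm{f(A)}\le(1+\sqrt2)\max_{W(A)}\abs f$.
\end{lemma}

The residual polynomial may be exponentially large on parts of $W(A)$, so we multiply it by a filter that decays doubly exponentially.
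Write
\[
h_{i,t}=\log\left(\norm{g_i}/\norm{g_t}\right).
\]

\begin{theorem}
\label{thm:local}
Assume that $\ell\ge\max\{13,\log(6K)\}$.
Let $g_i,\dots,g_t$ be nonzero residuals generated by steplengths in $(0,2]$, with $t-i\le e^\ell$ and $h_{i,t}\le2e^\ell$.
If~\eqref{eq:aligned} holds for a short number $a$, then there is $z\in\mathbb{C}$ such that
\[
\abs{az-1}\le29\ell^{-2},\qquad\sum_{j=i}^{t-1}\log\abs{1-\alpha_jz}\ge-h_{i,t}-\ell.
\]
\end{theorem}
\begin{proof}
Let $f(\zeta)=\exp(1-\cosh\zeta)$.
In the strip $\abs{\im\zeta}\le1/2$ we have $\re\cosh\zeta\ge\frac78\cosh(\re\zeta)$ and $\abs{\sinh\zeta}\le\cosh(\re\zeta)$.
Thus, in this strip,
\begin{equation}
\label{eq:f}
\abs{f(\zeta)}\le\exp\left(1-\tfrac78\cosh(\re\zeta)\right)\le\tfrac87,\qquad
\abs{f'(\zeta)}\le\max_{y>0}ye^{1-7y/8}=\tfrac87.
\end{equation}
Put $q=\ell^3/6$ and define, on the right half-plane, the holomorphic functions
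\[
\xi(z)=\log\frac{1+az}{2},\qquad F(z)=f(q\xi(z)),\qquad G(z)=\frac{1-F(z)}{1-az}.
\]
The singularity of $G$ at $1/a$ is removable.
For $z\in W(A)$, Lemma~\ref{lem:basic} gives
\[
\abs{\im\xi(z)}\le\frac{a\abs{\im z}}{1+a\re z}\le\frac{\sqrt{\nu a}}2+\varphi\le\frac\delta8,
\]
so $q\xi(z)$ lies in the strip.
Moreover $\xi(1/a)=0$ and $\abs{\xi'}\le a$ on the right half-plane, so $\abs{\xi(z)}\le\abs{1-az}$.
By~\eqref{eq:f}, $\abs G\le8q/7$ on $W(A)$, and Lemma~\ref{lem:CP} yields $\norm{G(A)}\le3q$.
For $v=Ag_t$ it follows that
\[
\norm{v-F(A)v}=\norm{G(A)(I-aA)v}\le3q\sqrt\delta\norm v=\tfrac12\norm v.
\]

Let $P(z)=\prod_{j=i}^{t-1}(1-\alpha_jz)$, so that $v=P(A)Ag_i$.
By Lemmas~\ref{lem:basic} and~\ref{lem:CP},
\[
\norm{g_t}\le\norm v\le2\norm{F(A)P(A)Ag_i}\le5K\norm{g_i}\max_{W(A)}\abs{FP}.
\]
Let $z$ attain the maximum.
Since $\abs{F(z)}\le8/7$, we have
\[
\abs{P(z)}\ge e^{-h_{i,t}}/(6K)\ge e^{-h_{i,t}-\ell}.
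\]
It remains to locate $z$.
Using $\abs{P(z)}\le(1+2K)^{t-i}$ and~\eqref{eq:f}, we find
\[
\tfrac7{16}e^{q\abs{\re\xi(z)}}\le1+h_{i,t}+\log(5K)+(t-i)\log(1+2K)\le(\ell+3)e^\ell.
\]
Hence $q\abs{\re\xi(z)}\le2\ell$, and $\abs{\xi(z)}\le12\ell^{-2}+\delta/8\le13\ell^{-2}\le1/13$.
Finally,
\[
\abs{az-1}=2\,|e^{\xi(z)}-1|\le26e^{1/13}\ell^{-2}\le29\ell^{-2}.\qedhere
\]
\end{proof}

\section{A new method with nested alignment}
\label{sec:3}

Theorem~\ref{thm:align} suggests taking doubled MG steps until the MG steplength stops shrinking, and then repeating the last MG steplength.
The repetition may amplify components that belong to larger eigenvalues.
When these threaten to increase the residual, we suspend the repetition, deal with them by a new alignment phase, and resume afterwards.

\begin{definition}[MGN]
The method keeps a stack of steplengths, initially empty, and stops if $g_n=0$.
At the current index $n$ it does one of the following.
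\begin{enumerate}
\item \emph{Constant step.}
If the stack is nonempty and its top entry $a$ satisfies $a\le\frac32\alpha_n^\MG$, remove this entry, take $\alpha_n=a$, and continue at index $n+1$.
\item \emph{Alignment phase.}
Otherwise, take the doubled steps $\alpha_j=2\alpha_j^\MG$ for $j=n,\dots,t$, where $t\ge n$ is the first index such that
\[
\alpha_t^\MG<(1+\delta)\alpha_{t+1}^\MG.
\]
Then push a \emph{block} of
\begin{equation}
\label{eq:d}
d=\left\lceil\ell\sum_{j=n}^t\sqrt{\alpha_j^\MG/\alpha_t^\MG}\,\right\rceil
\end{equation}
copies of $\alpha_t^\MG$ onto the stack, and continue at index $t+1$.
We say that the phase \emph{ends at} $t$, and that the phase and its block have \emph{value} $\alpha_t^\MG$.
\end{enumerate}
\end{definition}

Each iteration needs one product with $A$ and two inner products.
Only the vectors $x_n$, $g_n$ and $Ag_n$ are stored, and a block is stored as a value and a counter.

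We define the \emph{weight} of a collection of steplengths as the sum of their square roots.
Rule~\eqref{eq:d} makes each block much heavier than the phase that produced it.

\begin{lemma}
\label{lem:method}
All steplengths of MGN lie in $[1/K,2]$, and the following properties hold.
\begin{enumerate}[label=(\alph*)]
\item A doubled step gives $\norm{g_{n+1}}=\norm{g_n}$. A constant step gives $\norm{g_{n+1}}\le e^{-\alpha_n/4}\norm{g_n}$.
\item Every phase is finite and has weight $w\le6\ell^6$. The block that it pushes has weight between $\ell w/2$ and $5\ell^7$.
\item The values of two blocks present on the stack at the same time differ by a factor greater than $3/2$. In particular, the stack holds at most $1+3\log K$ blocks.
\end{enumerate}
\end{lemma}
\begin{proof}
The range of the steplengths follows from Lemma~\ref{lem:basic}.
For (a), use $g_n^\T Ag_n\ge\norm{g_n}^2$ in the identity
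\[
\norm{g_{n+1}}^2=\norm{g_n}^2-\alpha_n\left(2-\alpha_n/\alpha_n^\MG\right)g_n^\T Ag_n.
\]

Within a phase, $\alpha_{j+1}^\MG\le\alpha_j^\MG/(1+\delta)$ for $n\le j<t$.
Since $1/K\le\alpha_j^\MG\le1$, the phase is finite and
\[
\frac w{\sqrt2}=\sum_{j=n}^t\sqrt{\alpha_j^\MG}\le\frac1{1-(1+\delta)^{-1/2}}\le\frac4\delta.
\]
By~\eqref{eq:d}, the block has weight between $\ell w/\sqrt2$ and $\ell w/\sqrt2+1$.
This proves (b).

If a phase starts at $n$ with $a$ on top of the stack, then $\alpha_t^\MG\le\alpha_n^\MG<\frac23a$.
This proves (c).
\end{proof}

\begin{remark}
By (b) and (c), the number of consecutive doubled steps is bounded.
Hence (a) already shows that MGN converges monotonically and $R$-linearly for every system~\eqref{eq:ls} and every $\ell\ge2$.
\end{remark}

\section{Convergence analysis}
\label{sec:4}

Our main result is the following.

\begin{theorem}
\label{thm:main}
There are absolute constants $C_0$ and $C$ with the following property.
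Let $A$ satisfy~\eqref{eq:ass}, and apply MGN to~\eqref{eq:ls} with $\ell\ge C_0\log K$.
Then, for every $b$, every $x_0$ and every $\varepsilon\in(0,1)$, the norms $\norm{g_n}$ are nonincreasing, and $\norm{g_n}\le\varepsilon\norm{g_0}$ for all $n$ satisfying~\eqref{eq:main}.
Here $g_n=0$ after finite termination.
\end{theorem}

In the proof we take $C_0\ge20$.
Since $K\ge2$, this gives $\ell\ge\max\{13,\,\log(6K),\,1+3\log K\}$.
The letter $C$ denotes absolute constants that do not depend on $C_0$ and may change from line to line.

We first analyze a \emph{window} of indices $n_0\le j<n_1$ such that
\begin{equation}
\label{eq:window}
g_{n_1}\ne0,\qquad n_1-n_0\le e^\ell,\qquad h:=h_{n_0,n_1}\le2e^\ell.
\end{equation}
The window may begin or end inside a phase, and the stack need not be empty at $n_0$.

Divide $(0,1]$ into the \emph{cells} $\left((1+\ell^{-2})^{-k-1},(1+\ell^{-2})^{-k}\right]$, $k\ge0$.
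At most $1+2\ell^2\log K\le\ell^3$ cells meet $[1/K,1]$.

\begin{definition}
A step $j$ of the window is \emph{regular} if it is a constant step and some phase ends at an index $t$ with $j<t<n_1$, with a short value in the same cell as $\alpha_j$.
All other steps of the window are \emph{irregular}.
The total weights of the two classes are denoted by $w_{\mathrm R}$ and $w_{\mathrm I}$.
\end{definition}

Thus a step is regular if alignment later returns to the same place.
Irregular steps carry little weight.

\begin{lemma}
\label{lem:weight}
With $E=\ell^6\sqrt\nu\,h+\ell^{10}$, we have $w_{\mathrm I}\le2w_{\mathrm R}/\ell+CE$.
\end{lemma}
\begin{proof}
There are three kinds of irregular steps.

First consider constant steps with $128\nu\alpha_j>\delta^2$.
They satisfy $\sqrt{\alpha_j}\le12\ell^6\sqrt\nu\,\alpha_j$.
By Lemma~\ref{lem:method}(a), the constant steplengths in the window sum to at most $4h$.
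So these steps have weight at most $48\ell^6\sqrt\nu\,h$.

Next consider irregular constant steps with $128\nu\alpha_j\le\delta^2$.
Fix a cell and let $j$ be the first such step in it.
Every number in this cell is at most $2\alpha_j$, hence short.
Since $j$ is irregular, no later phase ending in the window has its value in this cell.
By Lemma~\ref{lem:method}(c), all such steps in the cell therefore come from the block used at step $j$.
Summing over the cells, their weight is at most $5\ell^{10}$.
The irregular constant steps thus have total weight $w'\le48E$.

Finally consider the doubled steps.
At most two phases meet the window without being contained in it, and they contribute at most $12\ell^6$.
Every entry pushed by one of the other phases is either used in the window or still on the stack at index $n_1$.
The stack has weight at most $5\ell^8$.
By Lemma~\ref{lem:method}(b), these phases have total weight at most $(2/\ell)(w_{\mathrm R}+w'+5\ell^8)$.
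Adding the contributions proves the lemma.
\end{proof}

Put $\eta=36\ell^{-2}<1$. For $\lambda\ge0$ define
\[
k_j(\lambda)=
\begin{cases}
\log\left(\abs{1-\alpha_j\lambda}+\eta\alpha_j\lambda\right),&j\text{ regular},\\[2pt]
\log\left(1+2\alpha_j\lambda\right),&j\text{ irregular},
\end{cases}
\qquad U_{i,t}=\sum_{j=i}^{t-1}k_j.
\]
In both cases,
\begin{equation}
\label{eq:major}
\log\abs{1-\alpha_jz}\le k_j(\lambda)\quad\text{for all }z\in\mathbb{C}\text{ with }\abs{z-\lambda}\le\eta\lambda.
\end{equation}
The next lemma is the central step.
It says that this majorant of the residual polynomial cannot be very small at any point unless the residual has actually decreased.
It is related to the classical principle that a bound for a logarithmic potential on the support of its measure extends to the whole plane~\cite{Ransford}.
Here, however, the bounds are available only at different times for different points.

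\begin{lemma}
\label{lem:min}
For all $\lambda\ge0$, we have $U_{n_0,n_1}(\lambda)\ge-h-\ell^4$.
\end{lemma}
\begin{proof}
For $n_0\le i\le n_1$, let $m_i$ be the number of cells that contain $\alpha_j$ for some regular $j\ge i$.
We prove by induction on $m_i$ that
\begin{equation}
\label{eq:ind}
U_{i,n_1}(\lambda)\ge-h_{i,n_1}-\ell m_i\qquad\text{for all }\lambda\ge0.
\end{equation}
This suffices, since $m_{n_0}\le\ell^3$.
If $m_i=0$, then $U_{i,n_1}\ge0$, and~\eqref{eq:ind} holds because $h_{i,n_1}\ge0$.

Let $m_i>0$.
For irregular $j$, the function $k_j$ is concave and increasing.
For regular $j$, it is continuous, concave on each side of $1/\alpha_j$, and increasing to the right of this point.
Hence $U_{i,n_1}$ attains its minimum either at $0$, where it vanishes, or at $\lambda=1/\alpha_j$ for some regular $j\ge i$.
Only the second case needs an argument.

Let $t$ be the last index below $n_1$ at which a phase ends with a short value $a$ in the cell of $\alpha_j$.
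Since $j$ is regular, $t$ exists and $t>j$.
Theorem~\ref{thm:align} gives~\eqref{eq:aligned}.
By~\eqref{eq:window} and monotonicity, Theorem~\ref{thm:local} applies to $g_i,\dots,g_t$.
The resulting point $z$ satisfies
\[
\frac{\abs{z-\lambda}}\lambda\le\frac{\alpha_j}a\abs{az-1}+\abs{\frac{\alpha_j}a-1}\le29(1+\ell^{-2})\ell^{-2}+\ell^{-2}\le\eta.
\]
Thus~\eqref{eq:major} yields
\[
U_{i,t}(\lambda)\ge-h_{i,t}-\ell.
\]
By the choice of $t$, no regular step with index at least $t$ lies in this cell.
So $m_t\le m_i-1$, and the induction hypothesis gives
\[
U_{t,n_1}(\lambda)\ge-h_{t,n_1}-\ell(m_i-1).
\]
Adding the two inequalities proves~\eqref{eq:ind} at the minimizer, and hence everywhere.
\end{proof}

We now average over $\lambda$.
The equalizing property of the arcsine distribution is used in~\cite{PZ,AP} to choose steplengths.
Here it serves only to count them.

\begin{lemma}
\label{lem:arcsine}
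For $0<s\le1/2$, let $\omega_s$ be the probability measure on $[s,1]$ with density $\pi^{-1}((\tau-s)(1-\tau))^{-1/2}$.
Then
\[
\int k_j(1/\tau)\,d\omega_s(\tau)\le
\begin{cases}
-2\sqrt s\,\mathbf 1_{\{\alpha_j\ge s\}}+2\pi\sqrt{\eta\alpha_j},&j\text{ regular},\\[2pt]
2\pi\sqrt{2\alpha_j},&j\text{ irregular}.
\end{cases}
\]
\end{lemma}
\begin{proof}
For $\alpha\in[s,1]$ we have the classical formulas
\[
\int\log\abs{\tau-\alpha}\,d\omega_s=\log\frac{1-s}4,\qquad\int\log\tau\,d\omega_s=2\log\frac{1+\sqrt s}2.
\]
They give
\[
\int\log\abs{1-\alpha/\tau}\,d\omega_s=\log\frac{1-\sqrt s}{1+\sqrt s}\le-2\sqrt s.
\]
For $0<\alpha<s$, the integrand on the left is negative.

The density is convex and symmetric, so among subintervals of $[s,1]$ of length $r$ those at the ends have the largest mass.
This mass is $\frac2\pi\arcsin\sqrt{r/(1-s)}\le\sqrt{2r}$.
Hence $\omega_s\{\abs{\tau-c}<r\}\le2\sqrt r$ for all real $c$ and all $r>0$.
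For $y>0$, Tonelli's theorem gives
\[
\int\log\left(1+\frac y{\abs{\tau-c}}\right)d\omega_s
=\int_0^\infty\frac{y\,\omega_s\{\abs{\tau-c}<r\}}{r(r+y)}\,dr\le2\pi\sqrt y.
\]
For irregular $j$, take $c=0$ and $y=2\alpha_j$.
For regular $j$, we have $\alpha_j\le1$, and we take $c=\alpha_j$ and $y=\eta\alpha_j$ in
\[
k_j(1/\tau)=\log\abs{1-\alpha_j/\tau}+\log\left(1+\frac{\eta\alpha_j}{\abs{\tau-\alpha_j}}\right).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Monotonicity is Lemma~\ref{lem:method}(a).
Put $\vartheta=(\log K)/\ell\le1/C_0$, and consider a window satisfying~\eqref{eq:window}.
Let $M(s)$ be the number of regular steps with $\alpha_j\ge s$, and let
\[
R=\sup_{0<s\le1/2}2\sqrt s\,M(s).
\]
Integrate the inequality of Lemma~\ref{lem:min}, with $\lambda=1/\tau$, against $\omega_s$.
Lemmas~\ref{lem:arcsine} and~\ref{lem:weight} and $\sqrt\eta=6/\ell$ give
\begin{equation}
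\label{eq:R}
R\le h+\ell^4+2\pi\sqrt\eta\,w_{\mathrm R}+2\pi\sqrt2\,w_{\mathrm I}\le h+\frac C\ell w_{\mathrm R}+CE.
\end{equation}
Every regular steplength lies in some interval $[2^{-k},2^{1-k}]$ with $1\le k\le\lceil\log_2K\rceil$.
The regular steps in one such interval have weight at most $\sqrt{2^{1-k}}\,M(2^{-k})\le R$.
Therefore $w_{\mathrm R}\le3R\log K$, and~\eqref{eq:R} becomes $R\le h+C\vartheta R+CE$.
For $C_0$ large enough we conclude that
\[
R\le(1+C\vartheta)h+CE,\qquad w_{\mathrm I}\le C\vartheta h+CE.
\]
All steplengths are at least $1/K$.
So there are $M(1/K)\le\sqrt KR/2$ regular steps and at most $\sqrt Kw_{\mathrm I}$ irregular ones.
Hence
\begin{equation}
\label{eq:length}
n_1-n_0\le\sqrt K\left[\left(\tfrac12+C\vartheta+C\ell^6\sqrt\nu\right)h_{n_0,n_1}+C\ell^{10}\right].
\end{equation}
If the last condition in~\eqref{eq:window} fails, then~\eqref{eq:length} holds as well, because $n_1-n_0\le e^\ell<h/2$.

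Now let $g_n\neq0$.
Split the indices $0,\dots,n-1$ into at most $1+2ne^{-\ell}$ windows of length at most $e^\ell$, and sum~\eqref{eq:length}.
This gives
\[
n\le\sqrt K\left[\left(\tfrac12+C\vartheta+C\ell^6\sqrt\nu\right)h_{0,n}+C\ell^{10}\right]+2C\sqrt K\,\ell^{10}e^{-\ell}n.
\]
We have $\sqrt K\le e^{\ell/2}$, $\ell\ge C_0\log2$ and $\vartheta\ge(\log2)/\ell$.
For $C_0$ large enough, the last term is therefore at most $\vartheta n$.
Moving it to the left and dividing by $1-\vartheta$ changes only $C$.
With this final value of $C$, condition~\eqref{eq:main} implies $h_{0,n}\ge\log(1/\varepsilon)$.
\end{proof}

Theorem~\ref{thm:main} requires an upper bound for $\log K$.
Since the method is monotone, a wrong guess does no harm, and this requirement can be removed.

\begin{corollary}
\label{cor:free}
Let $A$ satisfy~\eqref{eq:ass} with $\varphi=0$.
For $r=1,2,\dots$ and, within round $r$, for $k=1,\dots,r$, perform $2^{r-k}$ iterations of MGN with $\ell=2^k$, starting each time from the current iterate with an empty stack.
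This parameter-free gradient method is monotone.
For every $\varepsilon\in(0,1)$, it reaches $\norm{g_n}\le\varepsilon\norm{g_0}$ within
\[
C\left(\sqrt\kappa+\sqrt\nu\right)\left[\left(1+\sqrt\nu\right)(\log K)^7\log\frac1\varepsilon+(\log K)^{11}\right]
\]
iterations, where $C$ is an absolute constant.
\end{corollary}
\begin{proof}
Let $\ell=2^k$ be the smallest power of two with $\ell\ge C_0\log K$, and let $n_*$ be the corresponding right-hand side of~\eqref{eq:main}.
By monotonicity and Theorem~\ref{thm:main}, the target is reached by the end of the first round $r$ with $2^{r-k}\ge n_*$.
The rounds up to this one contain fewer than $2^{r+1}\le4\ell n_*$ iterations.
\end{proof}

\section{Comparison with Krylov subspace methods}
\label{sec:5}

By a Krylov subspace method we mean any method whose residuals have the form $g_n=p_n(A)g_0$, where $\deg p_n\le n$ and $p_n(0)=1$.
The polynomial may depend on $A$ and $g_0$ in any way.
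This class contains GMRES and all gradient methods.
The first lower bound below adapts the classical tridiagonal example~\cite{Nesterov} by adding a convection term.

\begin{theorem}
\label{thm:lower}
Let $\kappa\ge2$, $\nu\ge0$ and $n\ge1$.
\begin{enumerate}[label=(\alph*)]
\item There are a dimension $N$, a matrix satisfying~\eqref{eq:ass} with $\varphi=0$, and $g_0\ne0$, such that every Krylov subspace method has
\[
\norm{g_n}\ge\frac12\exp\left(-\frac{2n}{\sqrt{(\kappa-1)\max\{1,\nu\}}}\right)\norm{g_0}.
\]
\item If $\nu>0$, there is a $2\times2$ matrix satisfying~\eqref{eq:ass} with $\varphi=0$ on which every gradient method has $\norm{g_n}\ge e^{-n/(2\nu)}\norm{g_0}$.
\end{enumerate}
\end{theorem}
\begin{proof}
For (a), put $\mu=(\kappa-1)/4$, $T=\operatorname{tridiag}(-1,2,-1)$, and
\[
H=I+\mu T,\qquad S=\tfrac12\sqrt{\nu\mu}\,\operatorname{tridiag}(-1,0,1).
\]
Then $I\preceq H\preceq\kappa I$.
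With $u_0=u_{N+1}=0$, we have
\begin{equation}
\label{eq:central}
\norm{Su}^2=\frac{\nu\mu}4\sum_{j=1}^N(u_{j+1}-u_{j-1})^2\le\nu\mu\sum_{j=0}^N(u_{j+1}-u_j)^2=\nu\mu\,u^\T Tu,
\end{equation}
so $S^\T S\preceq\nu H$.
Let $\gamma>0$ solve
\[
2\mu(\cosh\gamma-1)+\sqrt{\nu\mu}\,\sinh\gamma=1.
\]
Both terms are at most $1$, whence $\gamma\le(\mu\max\{1,\nu\})^{-1/2}$.

Let $g_0$ have entries $e^{-\gamma j}$, $1\le j\le N$.
By the choice of $\gamma$, only the first and last entries of $Ag_0$ can be nonzero.
As $A$ is tridiagonal, $p_n(A)g_0$ agrees with $g_0$ in the positions $n<j\le N-n$.
Consequently
\[
\norm{g_n}^2\ge e^{-2\gamma n}\left(1-e^{-2\gamma(N-2n)}\right)\norm{g_0}^2,
\]
and (a) follows for large $N$.

For (b), take $H=I$ and $S=\sqrt\nu\left(\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right)$.
For real $\alpha$,
\[
\norm{(I-\alpha A)g}^2=\left((1-\alpha)^2+\nu\alpha^2\right)\norm g^2\ge\frac\nu{1+\nu}\norm g^2\ge e^{-1/\nu}\norm g^2.\qedhere
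\]
\end{proof}

Put $Q=(\sqrt\kappa+\sqrt\nu)(1+\sqrt\nu)$ and let $\varepsilon\le1/4$.
If $\nu\le\kappa$, part (a) shows that every Krylov subspace method needs at least $\frac1{12}Q\log\frac1{2\varepsilon}$ iterations in the worst case.
If $\nu>\kappa$, part (b) shows that every gradient method needs at least $\frac12Q\log\frac1\varepsilon$.
Corollary~\ref{cor:free} matches both bounds up to a power of $\log K$.
Part (a) also shows that the constant $\frac12$ in~\eqref{eq:main} cannot be lowered.
We end with three examples, in which $\widetilde O$ hides powers of $\log K$.

The first is the type of problem tested in~\cite{ZM}.
Let $A=B+V$, where $B$ is SPD with condition number $\kappa_B$ and $V$ is any real matrix with $\norm V\le\lambda_{\min}(B)/2$.
After division by $\lambda_{\min}(B)/2$, assumption~\eqref{eq:ass} holds with $\kappa=2\kappa_B+1$, $\nu=1$ and $\varphi=0$.
So $\widetilde O(\sqrt{\kappa_B}\log(1/\varepsilon))$ iterations suffice.
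The admissible size of $V$ is optimal within a factor of two, since a perturbation of norm $\lambda_{\min}(B)$ can make $A$ singular.

The second is the operator $-\Delta+\mathbf c\cdot\nabla$ on the unit cube, with constant velocity $\mathbf c$ and Dirichlet conditions.
Discretize it by central differences with mesh size $1/m$, $m\ge2$.
Then $H$ is the discrete Laplacian, so $\lambda_{\min}(H)\ge8$ and we may take $\kappa=m^2/2$.
The estimate in~\eqref{eq:central}, applied in each direction, gives $S^\T S\preceq\norm{\mathbf c}^2H$, so $\nu\le\norm{\mathbf c}^2/8$.
For $\norm{\mathbf c}\le m$, the method needs $\widetilde O(m(1+\norm{\mathbf c})\log(1/\varepsilon))$ iterations.
The corresponding bound for MG is $O(m^2\log(1/\varepsilon))$.

The third uses the term $\varphi$.
Suppose that $I\preceq H\preceq\kappa I$ and $\norm{SH^{-p}}\le D$, with fixed $D$ and fixed $1/2\le p<1$.
For $\lambda>0$,
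\[
D^2\lambda^{2p}\le\nu\lambda+\varphi^2\lambda^2,\qquad\text{where }\varphi=\ell^{-6}/16,\quad\nu=D^2(D/\varphi)^{(2p-1)/(1-p)},
\]
as one sees by comparing $\lambda^{1-p}$ with $D/\varphi$.
Thus~\eqref{eq:ass} holds with $\nu$ bounded by a power of $\ell$.
Taking $\ell$ to be a sufficiently large multiple of $\log\kappa$, Theorem~\ref{thm:main} gives $\widetilde O(\sqrt\kappa\log(1/\varepsilon))$ iterations, with constants and logarithmic powers depending on $D$ and $p$.

\section{Concluding remarks}
\label{sec:6}

Alignment based only on MG steplengths is enough to reach the worst-case complexity of full GMRES, up to logarithms, on positive definite systems with $\nu\le\kappa$.
This is achieved with three vectors and a monotone residual.
It supports the suggestion of~\cite{ZM} that alignment methods can have advantages over Krylov subspace methods when symmetry is lost.

The results concern MGN, whose phase lengths are adaptive.
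They give no accelerated rate for the methods of~\cite{ZM} with fixed $d_1$ and $d_2$.
The powers of $\log K$ are large and have not been optimized, so the bounds improve on that of MG only for very large condition numbers.
We report no numerical experiments and make no claim about practical speed.

Two questions remain open.
One is the effect of rounding errors, which may cancel part of the benefit of a long block.
The other is the case of a fixed relative asymmetry $\varphi$ as $\kappa\to\infty$, where the localization of Theorem~\ref{thm:local} no longer applies.

\end{document}
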